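# Beating the Factor Two for Max-Min Diversification in the Plane

Claude

*Autonomous unpublished manuscript*

Diversified retrieval commonly selects results greedily, preferring each time a candidate that is far from its closest predecessor [Carbonell and Goldstein 1998; Raman et al. 2014]. The basic problem behind this rule is *max-min diversification*: choose $k$ of $n$ given points so that the smallest pairwise distance is as large as possible. Greedy selection is a 2-approximation, and in general metrics no better ratio is possible unless P = NP [Ravi et al. 1994]. To our knowledge, no better ratio has been known even in the Euclidean plane. We give a deterministic polynomial-time $(2-\varepsilon)$-approximation, for an absolute constant $\varepsilon>0$, when the points lie in the plane or on a sphere in $\mathbb{R}^3$. The number $k$ is part of the input, and exactly $k$ points are returned. The algorithm is a weighted local search whose moves may change arbitrarily many points but are reconstructed from a constant number of guesses. The constant $\varepsilon$ is extremely small, the polynomial has very large degree, and the problem in higher dimensions remains open.

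## 1. INTRODUCTION

A user with an intrinsically diverse need wants results on several different aspects of one topic. Raman et al. [2014] serve such users with a greedy reranker that penalizes each aspect by its largest cosine similarity to an aspect already chosen. When all relevance terms are equal, this is farthest-first traversal of a set of unit vectors. It is natural to ask whether any efficient method can guarantee less repetition than this greedy rule.

We measure repetition by the closest selected pair. Given a finite point set $P$ and an integer $k$, the goal is to find $k$ points of $P$ whose minimum pairwise distance is largest. The problem is also known as *max-min dispersion* and *remote-edge*. Farthest-first traversal achieves half the optimum [Tamir 1991; Ravi et al. 1994].

Table I shows the two obstacles to doing better. Greedy selection loses the full factor two even on a line. Repairing such a loss can also require changing every selected point, so local search with bounded exchanges does not suffice.

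**Table I. Two Difficult Inputs on a Line**

| Candidates | Target size | Poor selection | Optimal selection |
|---|---|---|---|
| $0,1,\dots,6$ | $4$ | Greedy takes $0,6,3$ and then a point at distance 1 | $0,2,4,6$ |
| $0,1,\dots,2k-2$ | $k$ | The $k-1$ odd points, all of which must go to keep distances above 1 | The even points |

We show that the factor two can nevertheless be beaten in two dimensions. Scale the optimum to 2 and aim for distances slightly above 1. A selected point can then block two optimal points only by lying almost at their midpoint. If one of the two is known, reflection predicts the other, and repeating this step traces out a long exchange.

The difficulty is that prediction errors accumulate. We prove that a bounded lookahead controls them everywhere except at certain candidates, which we call *pivots*. We also prove that a pivot in the optimal solution can be traded for two points at the smaller distance. The algorithm can therefore afford to penalize pivots, and a planar separator argument turns this trade into an improving move with few guesses.

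## 2. RELATED WORK

Scoring an item against its most similar predecessor goes back to maximal marginal relevance [Carbonell and Goldstein 1998]. Gollapudi and Sharma [2009] connected result diversification to dispersion. Farthest-first traversal was analyzed for clustering by Gonzalez [1985] and for dispersion by Tamir [1991] and Ravi et al. [1994]. Dispersion is solvable in polynomial time on a line and is NP-hard in the plane [Wang and Kuo 1988].

Ratios below two are known for some continuous variants, where points are placed freely inside regions [Baur and Fekete 2001; Dumitrescu and Jiang 2012]. For finite sets of bounded doubling dimension, coresets [Ceccarello et al. 2017] yield near-optimal solutions by exhaustive search, in time exponential in $k$. Recent work treats other diversity measures [Mahabadi and Narayanan 2023], an added submodular utility [Fahrbach et al. 2024], and fairness constraints [Mahabadi et al. 2026; Mestre et al. 2026]. We know of no earlier polynomial-time ratio below two for selecting exactly $k$ of $n$ given points in the plane.

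At a fixed distance, the planar problem is maximum independent set in a unit disk graph. That problem has approximation schemes, including one by local search [Chan and Har-Peled 2012]. These keep the distance but lose a fraction of the points. We borrow the analysis of local search through separators in a planar exchange graph from Chan and Har-Peled [2012] and Mustafa and Ray [2010].

We use two further known ideas. Nagarajan et al. [2020] improved the ratio for Euclidean $k$-supplier by observing that no point is close to three well-separated points. Guiding local search by a modified objective is the non-oblivious approach of Khanna et al. [1998].

*RELATION to Raman et al. [2014].* That article analyzes greedy selection for a relevance-weighted sum of diversity terms. We study the worst diversity term, without relevance weights and in two dimensions, so our guarantee does not replace theirs. Our contributions are (1) the notion of a pivot and the surplus it provides (Section 4.1), (2) a procedure that reconstructs long exchanges (Section 4.2), and (3) a guarantee strictly better than that of greedy selection (Section 5).

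## 3. MAX-MIN DIVERSIFICATION

### 3.1. Setting

The input is a set $P\subset\mathbb{R}^3$ of $n$ points with rational coordinates, all on one plane or all on one sphere, and an integer $2\le k\le n$. Distances are Euclidean, and OPT is the largest minimum pairwise distance of a $k$-subset. On the unit sphere, maximizing this distance is equivalent to minimizing the largest cosine similarity.

The algorithm tries every pairwise distance as the value of OPT. We may therefore scale so that $\mathrm{OPT}=2$, and fix a set $O\subseteq P$ of $k$ points with pairwise distances at least 2.

We use the constants

$$\rho_{17}=\tfrac1{100},\qquad \rho_j=(\rho_{j+1}/10)^2\ \ (0\le j\le16),\qquad \sigma=\rho_0,\qquad \varepsilon=\sigma^2/12,\qquad \tau=1+\varepsilon. \tag{1}$$

Thus $\rho_{j+1}=10\sqrt{\rho_j}$ and $\varepsilon>10^{-2^{20}}$. We have not tried to optimize them.

Two points *conflict* if their distance is at most $\tau$, and are *near* if it is at most $1.1$. Every point conflicts with itself. A set is *separated* if no two distinct members conflict. Our goal is a separated set of $k$ points.

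### 3.2. Why Are the Last Few Points the Hard Ones?

If a small fraction of the points may be dropped, a standard exchange argument beats greedy selection in every dimension.

**PROPOSITION 3.1.** *For fixed $\eta>0$ and points in any Euclidean space, one can find in polynomial time at least $(1-\eta)k$ points with pairwise distances at least $\mathrm{OPT}/\sqrt3$.*

Appendix A.2 has the proof. When many points are missing there are many disjoint improving exchanges, so one of them is small. When only one point is missing, the sole improving exchange may involve the whole solution, as in Table I.

## 4. PREDICTING A LONG EXCHANGE

Let $S$ be the current separated set. Inserting a point $o\in O$ evicts the points of $S$ that conflict with it. If an evicted point $s$ conflicts with a second point of $O$, that point is close to the reflection $2s-o$ and is a natural replacement for $s$.

### 4.1. Where Does Reflection Fail?

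Reflection can carry an error forward indefinitely when the evicted points have several candidates on both sides. We single out such points.

A point $p\in P$ is a *pivot* if it conflicts with four points $u_1,u_2,v_1,v_2\in P$ such that

1. both $|u_1-u_2|$ and $|v_1-v_2|$ lie in $(\sigma,\frac12]$, and
2. no $u_i$ conflicts with any $v_j$.

Write $\pi(X)$ for the number of pivots in $X$. The *weight* of $X$ is

$$w(X)=|X|-\kappa\,\pi(X),\qquad \kappa=1/375. \tag{2}$$

The optimal set may contain many pivots, but these more than repay their penalty.

**THEOREM 4.1.** *There is a set $Q\subseteq O$ of pivots such that replacing each point of $Q$ by two suitable new points that conflict with it gives a separated set $O^+\subseteq P$ with $w(O^+)\ge k+\kappa\,\pi(O)$.*

Appendix A.3 has the proof. The set $O^+$ is used only in the analysis.

### 4.2. Choosing Replacements by Looking Ahead

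The algorithm records its uncertainty about an optimal point as a set $U$ of candidates. For an evicted point $s$, the candidates on the far side of $s$ are

$$\mathrm{Next}(U,s)=\{v\in P:\ v\text{ is not a pivot},\ |v-s|\le\tau,\ |v-z|\ge2\text{ for some }z\in U\}. \tag{3}$$

A move is specified by a set $A\subseteq P$ to insert and a set $F\subseteq S$ to delete without replacement. A *request* is a pair $(s,U)$, asking that $s\in S$ be replaced by a point of $U$. It is *narrow* if $U$ has diameter at most $\sigma$, and *wide* otherwise.

For fixed $S$ and $F$, we define resolvability by induction on $j$.

- A request is *0-resolvable* if it is narrow.
- For $j\ge1$, a point $u\in U$ is a *$j$-witness* for $(s,U)$ if $(s',\mathrm{Next}(U,s'))$ is $(j-1)$-resolvable for every $s'\in S\setminus(F\cup\{s\})$ that conflicts with $u$.
- For $j\ge1$, a request is *$j$-resolvable* if it is narrow or has a $j$-witness.

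A witness is thus a choice after which every chain of evictions ends or becomes narrow again within $j$ steps. Algorithm 1 always makes such a choice.

```
ALGORITHM 1: Propagate(S, A, F)
 1: R ← F;  Y ← A                          ▷ removed and inserted points
 2: for all x ∈ A do Evict({x}, x)
 3: while the queue is not empty do
 4:     take a request (s, U) from the queue
 5:     find the least j ≤ 16 such that (s, U) is j-resolvable
 6:     if there is no such j, or U is empty, then return failure
 7:     u ← any point of U if j = 0, and any j-witness otherwise
 8:     Y ← Y ∪ {u};  Evict(U, u)
 9: return (S \ R) ∪ Y

10: procedure Evict(U, u)
11:     for all s' ∈ S \ R that conflict with u do
12:         R ← R ∪ {s'};  put (s', Next(U, s')) in the queue
```

Each point of $S$ enters the queue at most once and the lookahead has constant depth, so Algorithm 1 runs in polynomial time.

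## 5. DIVERSIFYING VIA WEIGHTED LOCAL SEARCH

Algorithm 2 tries every move specified by sets of at most $K$ points, where $K$ is an absolute constant fixed in Appendix B. It checks each outcome directly, so wrong guesses do no harm.

```
ALGORITHM 2: Diversify(P, k)
 1: for all distances Δ between two distinct points of P do
 2:     measure lengths in units of Δ/2 and compute the pivots
 3:     S ← ∅
 4:     while |S| < k and there are A ⊆ P, F ⊆ S with |A|, |F| ≤ K such that
            Propagate(S, A, F) returns a separated set S' with w(S') > w(S) do
 5:         S ← S'
 6:     if |S| ≥ k then record any k points of S
 7: return the recorded set with the largest minimum distance
```

The main step is that the search cannot stop early when $\Delta=\mathrm{OPT}$.

**THEOREM 5.1.** *There is an absolute constant $K$ with the following property. In the setting of Section 3.1, let $S\subseteq P$ be separated with $|S|<k$. Then there are $A\subseteq P$ and $F\subseteq S$, each of size at most $K$, for which Algorithm 1 returns a separated set of weight greater than $w(S)$, however it breaks ties.*

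The approximation guarantee follows.

**THEOREM 5.2.** *Given $n$ rational points in the Euclidean plane or on a sphere in $\mathbb{R}^3$, and an integer $2\le k\le n$, Algorithm 2 runs in deterministic polynomial time and returns $k$ of the points with minimum pairwise distance greater than $(1+\varepsilon)\,\mathrm{OPT}/2$. Its approximation ratio is therefore less than $2-\varepsilon$, with $\varepsilon$ as in Eq. (1).*

Both theorems are proved in Appendix B.

## 6. HIGHER DIMENSIONS, RELEVANCE, AND FUTURE WORK

Text representations have many dimensions, and Theorem 5.2 does not cover them. The proof uses the dimension in two ways. Packing bounds limit the lookahead depth and several counts, and these bounds hold in any fixed dimension with other constants. Planarity is used once, in Lemma B.1, to collect the surplus at pivots through a move with few guesses. We have no substitute for that step, even for general point sets in $\mathbb{R}^3$.

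The best ratio in the plane is also undetermined. Below $\sqrt3$, a selected point can block three optimal points, so our approach would need a different starting point. Finally, relevance enters our problem only through the choice of $P$, for example by a threshold. Graded relevance and the pairing of aspects with documents are not covered.

## 7. CONCLUSIONS

The factor two of greedy selection is optimal for max-min diversification in general metrics unless P = NP. We have shown that it is not optimal in the plane or on a sphere in $\mathbb{R}^3$. Close to that factor, Euclidean geometry makes improving exchanges predictable except at pivots, and pivots provide enough extra points to pay for guessing there.

## APPENDIXES

## A. GEOMETRIC FACTS

### A.1. Midpoints, Packing, and Planarity

**LEMMA A.1.**

(a) *If $|o-o'|\ge2$ and $p$ is within $1+a$ of both points, where $0\le a\le1$, then $|p-(o+o')/2|\le\sqrt{3a}$.*

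(b) *No point is at distance less than $2/\sqrt3$ from three points of $O$. In particular, every point is near at most two points of $O$.*

(c) *A subset of $\mathbb{R}^3$ with pairwise distances at least $g$ has at most $(1+2\ell/g)^3$ points in any ball of radius $\ell$.*

PROOF. For (a), the parallelogram law gives

$$|p-(o+o')/2|^2=\tfrac12|p-o|^2+\tfrac12|p-o'|^2-\tfrac14|o-o'|^2\le(1+a)^2-1\le3a.$$

For (b), any three points of $O$ and any $p$ satisfy $12\le\sum_{i<j}|o_i-o_j|^2\le3\sum_i|o_i-p|^2$. For (c), the open balls of radius $g/2$ around the points are disjoint and lie in a ball of radius $\ell+g/2$. ∎

By (c), a ball of radius 4 contains at most 125 points of $O$, and any point is near at most 32 points of a separated set.

**LEMMA A.2.** *Let $U\subseteq P$ have diameter at most $\rho$, where $\sigma\le\rho\le1/100$, and let $s$ conflict with some $u\in U$. Then $\mathrm{Next}(U,s)$ has diameter at most $10\sqrt\rho$, and each of its points is at distance at least $2-\rho$ from each point of $U$.*

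PROOF. Take $v\in\mathrm{Next}(U,s)$ and $z\in U$ with $|v-z|\ge2$. The second claim follows from the triangle inequality. The point $s$ is within $1+\varepsilon+\rho\le1+2\rho$ of both $v$ and $z$, so Lemma A.1(a) gives $|v-(2s-z)|\le2\sqrt{6\rho}$. Hence

$$|v-(2s-u)|\le2\sqrt{6\rho}+\rho\le5\sqrt\rho.$$

Thus $\mathrm{Next}(U,s)$ lies in a ball of radius $5\sqrt\rho$. ∎

**LEMMA A.3.** *For separated sets $S,S'\subseteq P$, the bipartite graph of conflicts between $S$ and $S'$ is planar.*

PROOF. A point in both sets gives an isolated edge between its two copies, which we set aside. Let $d$ be geodesic distance on the plane or sphere. Conflict means $d\le\theta$ for some threshold $\theta$. On the sphere, $\theta$ is less than half a great circle, because $P$ has two points at distance at least $2>\tau$. Draw each edge as the unique shortest geodesic between its ends.

Suppose that edges $sx$ and $ty$ with four distinct ends meet, where $s,t\in S$. The triangle inequality through the meeting point gives $d(s,t)+d(x,y)\le2\theta$, contradicting separation. If two edges with a common end meet elsewhere, one contains the other, so their other ends conflict. Finally, a vertex inside an edge would conflict with the end that belongs to its own set. The drawing therefore has no crossings. ∎

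### A.2. Proof of Proposition 3.1

PROOF. Scale as in Section 3.1, and maintain a set $S$ with pairwise distances at least $2/\sqrt3$. Lemma A.1(b) holds in every dimension, so each $s\in S$ is at distance less than $2/\sqrt3$ from at most two points of $O$. Form a multigraph on $O$ in which $s$ is an edge if there are two such points and a loop if there is one.

If $|S|<(1-\eta)k$, more than $\eta k$ components are trees, so one tree has fewer than $1/\eta$ vertices. Replacing its edges by its vertices enlarges $S$ and preserves the distance bound. Such an exchange can be found by exhaustive search. ∎

### A.3. Proof of Theorem 4.1

PROOF. Let $o\in O$ be a pivot, with $u_1,u_2,v_1,v_2$ as in the definition. Suppose that each $u_i$ conflicts with some $o_i\in O\setminus\{o\}$. By Lemma A.1(a), $u_i$ is within $\sqrt{3\varepsilon}=\sigma/2$ of $(o+o_i)/2$. If $o_1=o_2$, then $|u_1-u_2|\le\sigma$. Otherwise the two midpoints are at least 1 apart, and $|u_1-u_2|\ge1-\sigma>\frac12$. Both cases contradict the definition of a pivot.

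So some $u_i$ conflicts with no point of $O\setminus\{o\}$, and the same holds for some $v_j$. These two points do not conflict with each other. They are the new points for $o$.

Let $Q$ be a maximal set of pivots in $O$ with pairwise distances greater than 4. Then $|Q|\ge\pi(O)/125=3\kappa\,\pi(O)$. New points for different members of $Q$ are more than $4-2\tau>\tau$ apart, so $O^+$ is separated. It has $k+|Q|$ points and at most $\pi(O)+|Q|\le2\pi(O)$ pivots. Hence $w(O^+)\ge k+3\kappa\,\pi(O)-2\kappa\,\pi(O)$. ∎

## B. IMPROVING MOVES & APPROXIMATION GUARANTEE

### B.1. Proof of Theorem 5.1

PROOF. We contract the predictable parts of the conflict graph between $S$ and $O^+$, find a small improving exchange in the contracted graph, and show that Algorithm 1 obtains the same gain. Points of $S$ are treated as vertices distinct from those of $O\cup O^+$, even when their locations coincide.

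**The contracted graph.** Let $\mu$ be a maximum matching in the bipartite conflict graph between $S$ and $O$. A matched pair $(s,\mu(s))$ is *regular* if $s$ is not a pivot and $\mu(s)$ is at distance greater than 4 from every pivot in $O$. We then call both of its points regular. Both have weight 1, and $\mu(s)\in O^+$.

Let $I_S\subseteq S$ and $I_O\subseteq O^+$ consist of the points that are not regular, and put $b=\pi(S)+\pi(O)$. Theorem 4.1 and $|S|<k$ give

$$w(I_O)-w(I_S)=w(O^+)-w(S)>\kappa b. \tag{4}$$

A regular $s\in S$ is at distance greater than $4-2\tau>1.1$ from every new point. By Lemma A.1(b), it is therefore near at most one point of $O^+$ other than $\mu(s)$, and that point belongs to $O$. If it exists, we call it the *parent* of $\mu(s)$. The edge from the parent to $\mu(s)$ is *real* if the parent conflicts with $s$. A parent and its child are at distance between 2 and 2.2.

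Points of $I_O$ are given no parent. For $a\in I_O$, let $T(a)$ consist of $a$ and its descendants. These are disjoint rooted trees. Let $T_0(a)$ be the part reachable from $a$ by real edges.

Define a bipartite graph $M$ on $I_O\cup I_S$ by joining $a$ to $s$ when $s$ conflicts with a point of $T_0(a)$. The set $T_0(a)$, together with the matching partners of its nonroot points, is connected in the conflict graph between $S$ and $O^+$. These sets are disjoint and avoid $I_S$. So $M$ is a minor of that graph, and it is planar by Lemma A.3. Each vertex of $I_S$ has degree at most 32 in $M$.

Let $N$ be the number of vertices of $M$, which is positive by Eq. (4). Write $\Gamma(\cdot)$ for neighborhoods in $M$. The *load* $c(a)$ of $a\in I_O$ is the number of near pairs $(o,s)$ with $o\in T(a)$ and $s\in I_S$, and $c(X)$ is the total load of a set $X$. Then $c(I_O)\le32N$.

**LEMMA B.1.** *There is a set $A_0\subseteq I_O$ with $w(A_0)>w(\Gamma(A_0))$ and $|A_0|+2c(A_0)\le K$, where $K$ is an absolute constant.*

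PROOF. Let $e\ge1$ be the number of unmatched points of $O$. Fewer than $e$ points of $S$ are unmatched. At most $\pi(S)+125\pi(O)\le125b$ matched pairs are not regular, and $|O^+|-|O|=|Q|\le b$. Hence

$$N\le2e+251b. \tag{5}$$

*Case 1: $e\ge502b$.* At least $e-b$ unmatched points of $O$ belong to $I_O$. Suppose that such a point $a$ has a neighbor $s$ in $M$. The path through $T_0(a)$ gives a $\mu$-alternating path from $a$ to $s$ in the conflict graph between $S$ and $O$. Since $\mu$ is maximum, $s$ is matched.

There are at most $125b$ matched points in $I_S$, and each conflicts with at most two points of $O$. So at most $250b$ of the unmatched points have a neighbor in $M$. By Eq. (5), at least $e-251b\ge e/2\ge N/5$ vertices of $I_O$ are isolated. One of them has load at most 160, and we take it as the only member of $A_0$.

*Case 2: $e<502b$.* Now $N<1255b$. With $\eta=10^{-6}$, Eq. (4) gives

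$$w(I_O)-w(I_S)>\kappa N/1255>2\eta N.$$

We use the following form of the planar separator theorem [Lipton and Tarjan 1980]. There is an absolute constant $C$ such that, for every integer $r\ge1$, every $N$-vertex planar graph has a set of at most $CN/\sqrt r$ vertices whose removal leaves components of at most $r$ vertices each. Fix $r$ with $C/\sqrt r\le\eta/32$, and let $X$ be such a set for $M$.

Discard the vertices of $I_O$ that belong to $X$ or have a neighbor in $X$. There are at most $32|X|\le\eta N$ of them. Discard also those with load above $32/\eta$, of which there are at most $\eta N$. The remaining vertices of $I_O$ have total weight greater than $w(I_S)$.

Group the remaining vertices by their component of $M-X$. The neighborhood of each group lies in its own component, so these neighborhoods are disjoint subsets of $I_S$. Some group $A_0$ therefore has $w(A_0)>w(\Gamma(A_0))$. It has at most $r$ vertices and load at most $32r/\eta$.

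The value $K=r+64r/\eta$ covers both cases. ∎

**The guesses.** Fix $A_0$ as in Lemma B.1. For each $a\in A_0$ and each near pair $(o,s)$ with $o\in T(a)$ and $s\in I_S$, mark the last point of $T_0(a)$ on the path from $a$ to $o$. Let $A$ consist of $A_0$ and all marked points, and call its members *seeds*. Let $F$ consist of $\Gamma(A_0)$ and the matching partners of the regular seeds.

There are at most $c(A_0)$ marked points, and $|\Gamma(A_0)|\le c(A_0)$. Thus $|A|,|F|\le K$. Since regular points have weight 1,

$$w(A)-w(F)=w(A_0)-w(\Gamma(A_0))>0. \tag{6}$$

A point $o\in T(a)$, with $a\in A_0$, is *clear* if it is not a seed and the path to $o$ from its closest seed ancestor starts with a real edge. Clear points are regular. Every child of a clear point is a seed or is clear.

*No clear point is near a point of $I_S$.* Suppose that a clear point $o\in T(a)$ were, and let $x$ be the point marked for that pair. Then $x\ne o$, because $o$ is not a seed. All seeds in $T(a)$ lie in $T_0(a)$, so $x$ is the closest seed ancestor of $o$. The next edge on the path leaves $T_0(a)$ and so is not real, a contradiction.

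Call a request $(s,U)$ *faithful* if $s$ is regular, $\mu(s)$ is clear, and $\mu(s)\in U$.

**LEMMA B.2.**

(a) *If a seed $x$ conflicts with $s'\in S\setminus F$, then $(s',\mathrm{Next}(\{x\},s'))$ is faithful.*

(b) *Let $(s,U)$ be faithful, with $U$ of diameter at most $1/100$. If $s'\in S\setminus(F\cup\{s\})$ conflicts with a point of $U$, then $(s',\mathrm{Next}(U,s'))$ is faithful and $\mu(s')$ is a child of $\mu(s)$.*

PROOF. (a) Every point of $I_S$ that conflicts with a seed lies in $\Gamma(A_0)\subseteq F$, so $s'$ is regular. Since $s'\notin F$, its partner $\mu(s')$ is not a seed. Thus $\mu(s')$ is a child of $x$ by a real edge, and it is clear. It is not a pivot, it conflicts with $s'$, and it is at distance at least 2 from $x$. So it lies in $\mathrm{Next}(\{x\},s')$.

(b) The point $s'$ is within $\tau+1/100<1.1$ of the clear point $\mu(s)$, so $s'$ is regular. Since $s'\ne s$, its partner $\mu(s')$ is a child of $\mu(s)$. Since $s'\notin F$, this child is not a seed, and so it is clear. It is at distance at least 2 from $\mu(s)\in U$, and lies in $\mathrm{Next}(U,s')$ as in (a). ∎

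**Controlling the error.** Each eviction can increase the uncertainty from $\rho_j$ to $\rho_{j+1}$. The next lemma shows that suitable choices always stop this growth in time.

**LEMMA B.3.** *Every faithful request $(s_0,U_0)$ with $U_0$ of diameter at most $\rho_1$ is 16-resolvable.*

PROOF. Suppose not. We build a complete binary tree of requests of depth 16, rooted at $(s_0,U_0)$. Each request at depth $h$ will be faithful, have diameter at most $\rho_{h+1}$, and not be $(16-h)$-resolvable.

Let $(s,U)$ be such a request at depth $h<16$. It is wide, so there are $u_1,u_2\in U$ with $|u_1-u_2|>\sigma$. Neither is a $(16-h)$-witness. Hence each $u_i$ conflicts with some $s_i\in S\setminus(F\cup\{s\})$ for which $(s_i,\mathrm{Next}(U,s_i))$ is not $(15-h)$-resolvable. These two requests are faithful by Lemma B.2(b) and have diameter at most $\rho_{h+2}$ by Lemma A.2. We make them the children of $(s,U)$.

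We claim that $s_1\ne s_2$. The request for $s_1$ is wide, so $\mathrm{Next}(U,s_1)$ contains points $v_1,v_2$ with $\sigma<|v_1-v_2|\le1/100$. By Lemma A.2, neither conflicts with $u_1$ or $u_2$. If $s_1=s_2$, this point would conflict with all of $u_1,u_2,v_1,v_2$ and would be a pivot. But $s_1$ is regular, which proves the claim.

Thus $\mu(s_1)$ and $\mu(s_2)$ are distinct children of $\mu(s)$ in one of the trees $T(a)$. The requests at depth 16 therefore give $2^{16}=65{,}536$ distinct points of $O$ within distance $16\cdot2.2=35.2$ of $\mu(s_0)$. Lemma A.1(c) allows at most $36.2^3<47{,}500$ such points, a contradiction. ∎

**Running the move.** We claim that every request queued by Propagate$(S,A,F)$ is faithful and, for some $i\in\{1,\dots,17\}$, has diameter at most $\rho_i$ and is $j$-resolvable for some $j\le17-i$. We use induction on the order of queuing.

- A request created from a seed or from a narrow request is faithful by Lemma B.2 and has diameter at most $\rho_1$ by Lemma A.2. Lemma B.3 then gives the claim with $i=1$.
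- Suppose that a wide request satisfies the claim with index $i$. The value $j$ found in Line 5 satisfies $1\le j\le17-i$, so $i\le16$, and the algorithm picks a $j$-witness. Since $R\supseteq F\cup\{s\}$, each new request is $(j-1)$-resolvable. It is faithful by Lemma B.2(b) and has diameter at most $\rho_{i+1}$ by Lemma A.2. So it satisfies the claim with index $i+1$.

Hence the algorithm does not fail. For each request $(s,U)$ it inserts a point within $1/100$ of the clear point $\mu(s)$, and distinct requests have distinct clear points.

The inserted points are distinct and form a separated set, by the following four comparisons.

- Two seeds do not conflict, because both belong to $O^+$.
- Two replacement points are at distance at least $1.98$.
- A replacement point is at distance at least $1.99$ from every seed in $O$.
- A replacement point is at distance greater than $4-\tau-0.01>\tau$ from every new point, because its clear point is regular.

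Every point of $S$ that conflicts with an inserted point is removed, so the returned set $S'$ is separated.

Each request replaces a regular point by a point that is not a pivot, which leaves the weight unchanged. Therefore $w(S')-w(S)=w(A)-w(F)$, which is positive by Eq. (6). This proves Theorem 5.1. ∎

### B.2. Proof of Theorem 5.2

PROOF. There are fewer than $n^2$ values of $\Delta$. Every geometric test compares a squared distance with a fixed rational multiple of $\Delta^2$, so all tests are exact and take polynomial time. Weights are multiples of $1/375$ in $[0,n]$, so each value of $\Delta$ allows at most $375n$ improvements. Each search for an improvement makes $n^{O(K)}$ calls to Algorithm 1. The total running time is polynomial.

One of the values tried is $\Delta=\mathrm{OPT}$. For that value, Theorem 5.1 shows that the loop continues until $|S|\ge k$. The recorded set is separated, so its pairwise distances exceed $(1+\varepsilon)\,\mathrm{OPT}/2$. Finally, $2/(1+\varepsilon)<2-\varepsilon$. ∎
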